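\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{A Sharp Stability Threshold for Adam\\ in Primal-Dual Learning with Mismatched Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A primal-dual learner is a weakly damped oscillator, and a mismatch between the signals that drive its two updates can destabilize it. We determine when the loop is stable if both updates are taken by Adam with \emph{constant} hyperparameters. If $\beta_1<\beta_2$, then from every starting point and for every step size $\eta$, the gradient at the last iterate falls to $\cO(\eta)$ and stays there. No curvature is needed. Stability survives adversarial bounded errors, bounded delays, and sufficiently slow periodic gain modulations of any depth. The result covers every convex-concave quadratic problem with a saddle point, under generic coordinate step sizes, and a large class of nonlinear problems with generic bilinear coupling. The threshold is exact. On almost every bilinear game, if $\beta_2<\beta_1<\sqrt{\beta_2}$, every run that starts outside an $\cO(\eta)$ neighbourhood of the saddle set diverges, even with alternating or optimistic updates. At $\beta_1=\beta_2$ a bounded error causes divergence. The mechanism is a logarithmic exchange of energy each time a large gradient coordinate approaches zero. An induction over scales shows that this exchange outweighs everything the small coordinates can do.
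\end{abstract}

\section{Introduction}\label{sec:intro}

Lagrangian methods for constrained Markov decision processes (CMDPs) couple a policy update to a multiplier update. Near a saddle point the pair oscillates, and the curvature of the Lagrangian in the policy supplies the damping. \citet{baelde2026} shows how fragile this is. If the two updates see differently modulated constraint sensitivities, the loop resonates at twice its natural frequency, and the mismatch it tolerates is proportional to its damping.

Two features of practice lie outside that analysis. First, the curvature can vanish. Take a one-state CMDP whose optimal policy mixes all its actions. At the optimal multiplier every action has the same Lagrangian reward, so the Lagrangian is constant in the policy and the tangent problem is a bilinear game. Second, deep constrained learners commonly use Adam \citep{kingma2015}, which the theory and the experiments of \citet{baelde2026} leave aside.

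The second feature bears directly on the mechanism. Adam divides each gradient coordinate by the root of a lagged average of its square. When the loop oscillates, that square oscillates at twice the frequency, with different phases in the primal and the dual. Adam therefore produces a mismatched modulation of its own, at the resonant frequency. The question is whether this modulation feeds the oscillation or drains it, and whether an external mismatch can change the answer.

We show that at large amplitude the answer is decided by the order of the two averaging parameters, $\beta_1$ for the gradient and $\beta_2$ for its square. Neither is sent to one, the step size $\eta$ is constant, and the regularizer $\epsilon$ may be zero.

\begin{itemize}
\item[(R1)] \textbf{Global stability without curvature} (Theorem~\ref{thm:stable}). If $\beta_1<\beta_2$, the gradient $g_t$ at the last iterate is $\cO(\eta)$ after $\cO(1+\|g_1\|^2/\eta^2)$ steps, on every nondegenerate Lipschitz monotone problem in any dimension. Each update may read its own signal, with adversarial errors and a slow periodic gain. Nondegeneracy is generic for quadratic problems and for a large class of bilinearly coupled ones (Proposition~\ref{prop:generic}).
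\item[(R2)] \textbf{The threshold is exact} (Theorem~\ref{thm:unstable}, Corollary~\ref{cor:iff}). On almost every bilinear game, if $\beta_2<\beta_1<\sqrt{\beta_2}$, every distant start diverges at least as fast as $\sqrt t$. In the usual range $\beta_1<\sqrt{\beta_2}$, bounded errors always give bounded gradients if and only if $\beta_1<\beta_2$.
\item[(R3)] \textbf{Neither delay nor optimism moves the threshold} (Corollary~\ref{cor:variants}). No bounded delay makes the loop diverge when $\beta_1<\beta_2$. Neither alternation nor optimism rescues it when $\beta_1>\beta_2$.
\end{itemize}

The default $(\beta_1,\beta_2)=(0.9,0.999)$ is on the stable side. The results identify the threshold and the scaling in $\eta$, and the constants they give are very large. As in \citet{baelde2026}, the analysis has no projection of the multiplier. Section~\ref{sec:conclusion} returns to these limits.

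\section{Related work}\label{sec:related}

Plain descent-ascent fails on bilinear games, and the usual remedies change the update. \citet{daskalakis2018} add optimism to Adam, \citet{gidel2019} add an extrapolation step, and \citet{stooke2020} add proportional and derivative terms to the multiplier. \citet{shugart2025} keep the update and obtain convergence from step sizes that are time-varying, unequal between the players and sometimes negative. \citet{wang2023} show that partial curvature generically gives local convergence. Here the update is unmodified and the curvature may be zero.

\citet{gemp2019} drew attention to the unexpectedly good behaviour of Adam on the cycle problem. The closest analysis is that of \citet{feng2026}, who derive a modified differential equation for Adam in zero-sum games, following \citet{cattaneo2024} for minimization. Both equations contain the coefficient $\frac{1+\beta_1}{1-\beta_1}-\frac{1+\beta_2}{1-\beta_2}$, which is $-2\tau$ in the notation of \eqref{eq:tau}. The first-order expansion behind Lemma~\ref{lem:displacement} is therefore theirs. Their error bounds hold on finite horizons, for small steps at a fixed $\epsilon>0$, and do not decide long-run stability. Corollary~4.6 of \citet{feng2026} states that Adam diverges on bilinear games for every choice of hyperparameters. It rests on the Jacobian at the saddle, so what it establishes is linear instability. Theorem~\ref{thm:stable} is consistent with it, and shows that for $\beta_1<\beta_2$ the instability is generically confined to an $\cO(\eta)$ neighbourhood.

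For minimization, \citet{barakat2021} study the limit in which $\beta_1,\beta_2\to1$ with the step size, and \citet{zhang2022} prove convergence to a neighbourhood for large $\beta_2$. At fixed $\beta_1,\beta_2$ the small-step limit is a sign flow \citep{ma2022}. On a bilinear game that flow conserves the $\ell_1$ norm of the gradient, so stability is decided at the next order. The choice $\beta_1=\beta_2$, which \citet{orvieto2025} find nearly optimal for language models, lies on the boundary found here.

What we add is the global argument. It must hold while some coordinates chatter around zero gradient, in a sliding mode \citep{filippov1988}, where the expansion is invalid.

\section{Setup}\label{sec:setup}

The norm $\|\cdot\|$ is the maximum norm. Products, quotients and roots of vectors are taken coordinatewise, and $[t_0,t_1]$ is an interval of integers.

\subsection{The saddle-point problem}

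The problem is given by a field $F:\R^n\to\R^n$ that is $L$-Lipschitz and monotone, $\ip{F(z)-F(z')}{z-z'}\ge0$. The main example has $z=(\theta,\lambda)\in\R^d\times\R^K$ and comes from the Lagrangian $f_1(\theta)+\lambda^\top\bC\theta-f_2(\lambda)$:
\begin{equation}\label{eq:field}
F(\theta,\lambda)=\big(\nabla f_1(\theta)+\bC^\top\lambda,\ \nabla f_2(\lambda)-\bC\theta\big),
\end{equation}
with $f_1,f_2$ convex and their gradients Lipschitz. Maximizing a concave return $J$ under active constraints $\bC\theta+b=0$ corresponds to $f_1=-J$ and $f_2=-b^\top\lambda$. A \emph{bilinear game} is the case where $f_1,f_2$ are affine and $F$ has a zero. For an affine field with a zero, $\|F(z)\|$ is equivalent to the distance from $z$ to the saddle set.

\subsection{The Adam learner, with mismatched signals}\label{sec:learner}

At step $t\ge1$ the true gradient is $g_t=F(z_t)$ and the learner receives a signal $\hat g_t$. With the weights $w^{(k)}_{t,j}=\beta_k^j/\sum_{l=0}^{t-1}\beta_k^l$, bias-corrected Adam reads
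\begin{equation}\label{eq:adam}
m_t=\sum_{j=0}^{t-1}w^{(1)}_{t,j}\,\hat g_{t-j},\qquad
v_t=\sum_{j=0}^{t-1}w^{(2)}_{t,j}\,\hat g_{t-j}^2,\qquad
u_t=\frac{m_t}{\sqrt{v_t}+\epsilon},\qquad z_{t+1}=z_t-\eta u_t,
\end{equation}
with $0/0=0$. We assume throughout that $0\le\beta_1<\sqrt{\beta_2}<1$. By the Cauchy--Schwarz inequality, whatever the signals,
\begin{equation}\label{eq:bounded}
\|u_t\|\le U:=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2},\qquad
\|g_{t+1}-g_t\|\le\ell\eta,\quad \ell:=\max\{1,LU\}.
\end{equation}
We write $\beta=\max\{\beta_1,\beta_2\}$. The governing quantity is the difference between the mean lags of the two averages,
\begin{equation}\label{eq:tau}
\tau=\tau_2-\tau_1,\qquad \tau_k=\frac{\beta_k}{1-\beta_k},
\end{equation}
which has the sign of $\beta_2-\beta_1$.

\begin{assumption}[Signals]\label{ass:signals}
The signal is $\hat g_t=\rho_t\,(g_t+e_t)$. The errors satisfy $\|e_t\|\le E\eta$. The gains $\rho_t\in(0,\infty)^n$ are periodic in $t$ and satisfy $|\log(\rho_{t+1,i}/\rho_{t,i})|\le\nu$. The regularizer satisfies $0\le\epsilon\le E\eta\min_{t,i}\rho_{t,i}$.
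\end{assumption}

The number $E$ is arbitrary, so every bounded error sequence and every $\epsilon$ are allowed. All statements are pathwise, and the errors may be random or adversarial.

The additive channel of \citet{baelde2026}, a bounded moving level $b_t$, is an error. A dual update that measures $(1+\varepsilon\sin\omega t)\bC\theta+b_t$, with an integer period, has gain $\rho_t=1+\varepsilon\sin\omega t$ and error $b-b_t/\rho_t$. This is the parametric mismatch of that paper's deep agent. It has $\nu\le\varepsilon\omega/(1-\varepsilon)$, which is small at any depth $\varepsilon<1$ once $\omega$ is small. When $f_1$ is affine, an independent modulation of the primal sensitivity has the same form.

Unequal step sizes, $z_{t+1}=z_t-\eta\bD u_t$ with $\bD$ positive diagonal, need no separate treatment. In the variable $\bD^{-1}z$ they give \eqref{eq:adam} for the monotone field $F_{\bD}(z)=\bD F(\bD z)$, with gains $\bD^{-1}\rho_t$ and errors $\bD e_t$.

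\subsection{Nondegeneracy}

A coordinate with a large gradient moves by about $\eta$ per step, against the sign of that gradient. The other coordinates may slide along the set where their gradients vanish. We exclude the coincidence in which such a motion dissipates nothing and leaves one of the large gradients standing still.

\begin{definition}[Lossless slides]\label{def:slide}
Let $\sigma\in\{-1,0,1\}^n$ have support $B\neq\emptyset$, with complement $S$. A triple $(\sigma,u,p)$ is a \emph{lossless slide} of $F$ if $u_B=\sigma_B$, $p_S=0$ and $\ip up=0$, and if there are points $z^k$, numbers $T_k>0$ and vectors $u^k\to u$ such that
\[
\frac{F(z^k-T_ku^k)-F(z^k)}{T_k}\to p,\qquad
\sign F_i(z^k)=\sigma_i,\qquad \frac{F_j(z^k)}{F_i(z^k)}\to0\qquad(i\in B,\ j\in S).
\]
The field is \emph{nondegenerate} if, over all its lossless slides, $p$ is a function $p(\sigma)$ of $\sigma$ and has no zero entry on $B$.
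\end{definition}

Call $\bC\in\R^{K\times d}$ \emph{generic} if, whenever $x$ has at least $k\ge1$ entries equal to $\pm1$, the vector $\bC x$ has at most $d-k$ zero entries, and if $\bC^\top$ has the same property with $K$ in place of $d$.

\begin{proposition}[Nondegeneracy is generic]\label{prop:generic}
\leavevmode
\begin{enumerate}
\item[(i)] Let $F$ be any monotone affine field with a zero. Then $F_{\bD}$ is nondegenerate for all positive diagonal $\bD$ outside finitely many hyperplanes.
\item[(ii)] Almost every $\bC$ is generic. For generic $\bC$, the field \eqref{eq:field} is nondegenerate in each of three cases: $\bC$ is square; $F$ is affine with a zero; or $\|F(z)-F(z')\|\ge\mu\|z-z'\|$ for some $\mu>0$ and all $z,z'$. This remains true for every ratio of the dual to the primal step size.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:generic}. By (i), an arbitrarily small random perturbation of the coordinate step sizes, drawn once, makes any solvable convex-concave quadratic problem nondegenerate. By (ii), the scalar loop of \citet{baelde2026} is nondegenerate for every nonzero sensitivity, every timescale ratio and every curvature, zero included.

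\section{The loop at large amplitude}\label{sec:large}

Dividing $z$, $g$, $e$ and $\epsilon$ by $\eta$ changes neither $u_t$ nor the difference quotients of $F$. We therefore set $\eta=1$ in this section and in the proofs.

The following informal computation explains the result. For a large coordinate and $\epsilon=0$, the numerator of $u_i$ lags by $\tau_1$ steps and the denominator by $\tau_2$, so $u_i\approx\sign g_i+\tau\dot g_i/|g_i|$. On a bilinear game $\ip u{\dot g}=0$, hence
\[
\frac{d}{dt}\|g\|_1\approx-\tau\sum_i\frac{\dot g_i^2}{|g_i|}.
\]
A coordinate that travels at unit speed from size $R$ to size $1$ thus removes the energy $\tau\log R$. Errors and delays matter only near zero, and should contribute a bounded amount per passage. The obstacle is that some coordinates stay near zero for long periods, and groups of others oscillate at intermediate scales. Their passages are far more numerous than those of the largest coordinate.

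The first lemma makes the expansion exact. It concerns a single coordinate, whose index is dropped.

\begin{lemma}[Displacement of a large coordinate]\label{lem:displacement}
For $H\ge1$ there are positive $\nu_1,\Theta_0,C_0$, depending only on $\beta_1,\beta_2,H$, with the following property. Let $\rho$ be a periodic gain with $\nu\le\nu_1$, and let $\epsilon\le H\min\rho$. There are numbers $\kappa$ and $\bar\epsilon$ with $|\kappa-1|\le C_0\nu$ and $0\le\bar\epsilon\le C_0$, and a constant $P=P(\beta_1,\beta_2,H,\rho)$, such that whenever Adam is fed $\hat g_t=\rho_ty_t$ and
\begin{equation}\label{eq:history}
|g_t|\ge\Theta_0,\qquad |y_{t-j}-g_t|\le H(1+j)\beta^{-j/8}\qquad(t_0\le t\le t_1,\ 0\le j<t),
\end{equation}
the sign $\sigma$ of $g_t$ is constant on $[t_0,t_1]$ and
\begin{equation}\label{eq:displacement}
\Big|\sum_{t=t_0}^{t_1-1}\sigma u_t-\kappa\,(t_1-t_0)-\tau\Lambda+\bar\epsilon\,\Sigma\Big|\le C_0\nu\,\Sigma+P\Big(1+\sum_{t=t_0}^{t_1-1}g_t^{-2}\Big).
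\end{equation}
Here $\Lambda=\log|g_{t_1}/g_{t_0}|$ and $\Sigma=\sum_{t=t_0}^{t_1-1}1/|g_t|$. If $\rho\equiv1$, then $\kappa=1$, $\bar\epsilon=\epsilon$ and $|\sigma u_t-1|\le C_0/|g_t|$.
\end{lemma}

The lemma applies to each coordinate of \eqref{eq:adam}, with $y_t=g_t+e_t$ and $H=2(\ell+E)$. The errors do not alter the coefficient $\tau$, because at first order their effect telescopes. Define the energy
\begin{equation}\label{eq:energy}
V(g)=\sum_{i=1}^n\big(\kappa_i|g_i|-\bar\epsilon_i\log(1+|g_i|)\big).
\end{equation}
For the rest of this section $F$ is nondegenerate, and either $\tau>0$, or $\tau<0$ and $F$ is a bilinear game. Put $\varsigma=\sign\tau$.

\begin{lemma}[Energy balance across a gap]\label{lem:gap}
There is $\nu_0=\nu_0(F,\beta_1,\beta_2,E)>0$ such that, for each gain sequence with $\nu\le\nu_0$, there are $c_*,C_*>0$ with the following property. For every $\Theta'\ge1$ there is $\Theta''>\Theta'+\ell$ such that, if on $[t_0,t_1]$ the coordinates split into fixed sets $B\neq\emptyset$ and $S$, with $|g_{t,i}|\ge\Theta''$ on $B$ and $|g_{t,i}|\le\Theta'$ on $S$, then
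\begin{equation}\label{eq:gap}
\varsigma\big(V(g_{t_1})-V(g_{t_0})\big)\le C_*\big(1+\|g_{t_0,S}\|+\|g_{t_1,S}\|\big)-c_*\sum_{t=t_0}^{t_1-1}\sum_{i\in B}\frac1{|g_{t,i}|}.
\end{equation}
\end{lemma}

The small coordinates enter \eqref{eq:gap} only through their values at the two ends, however long they chatter in between. This comes from applying monotonicity between distant times, not step by step. The constant $C_*$ does not depend on $\Theta'$, which allows an induction on the number of small coordinates. The induction removes the gap.

\begin{proposition}[Energy balance]\label{prop:balance}
For each gain sequence with $\nu\le\nu_0$ there are $\Theta\ge1$ and $c,C>0$ such that, on every interval $[t_0,t_1]$ on which $\|g_t\|\ge\Theta$,
\begin{equation}\label{eq:balance}
\varsigma\big(V(g_{t_1})-V(g_{t_0})\big)\le C-c\sum_{t=t_0}^{t_1-1}\frac1{\|g_t\|}.
\end{equation}
\end{proposition}

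The three proofs are in Appendices~\ref{app:displacement} to~\ref{app:induction}.

\section{The threshold}\label{sec:threshold}

\begin{theorem}[Global stability for $\beta_1<\beta_2$]\label{thm:stable}
Let $F$ be Lipschitz, monotone and nondegenerate, let $\beta_1<\beta_2$, and let $E\ge0$. There is $\nu_0>0$ such that, for every gain sequence with $\nu\le\nu_0$, there is a constant $C$ for which every run of \eqref{eq:adam} under Assumption~\ref{ass:signals} satisfies
\begin{equation}\label{eq:main}
\|g_t\|\le C(\|g_1\|+\eta)\quad\text{for all }t,\qquad
\|g_t\|\le C\eta\quad\text{for all }t\ge C\Big(1+\frac{\|g_1\|^2}{\eta^2}\Big).
\end{equation}
Given $E$, the constant does not depend on $\eta$, $\epsilon$, the starting point or the errors.
\end{theorem}

\begin{theorem}[Divergence for $\beta_1>\beta_2$]\label{thm:unstable}
Let $F$ be a nondegenerate bilinear game, let $\beta_2<\beta_1<\sqrt{\beta_2}$, and let $E\ge0$. There is $\nu_0>0$ such that, for every gain sequence with $\nu\le\nu_0$, there are $c,C>0$ for which every run under Assumption~\ref{ass:signals} with $\|g_1\|\ge C\eta$ satisfies
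\[
\|g_t\|\ge c\,\eta\sqrt t\qquad\text{for all }t.
\]
\end{theorem}

Both follow from Proposition~\ref{prop:balance} (Appendix~\ref{app:theorems}), and both include exact signals. Theorem~\ref{thm:unstable} also holds when the errors are chosen to help. The next statement measures what hostile errors can do.

\begin{proposition}[Worst-case additive forcing]\label{prop:relay}
Consider a bilinear game with generic $\bC$ and $\rho\equiv1$. There are $E_0,c>0$, depending on $\bC,\beta_1,\beta_2$ and $\epsilon/\eta$, such that for every $E\ge E_0$ and every starting point, some errors with $\|e_t\|\le E\eta$ give
\[
\limsup_{t\to\infty}\|g_t\|=\infty\quad\text{if }\beta_1\ge\beta_2,\qquad
\limsup_{t\to\infty}\|g_t\|\ge\eta\,e^{cE}\quad\text{if }\beta_1<\beta_2.
\]
\end{proposition}

The errors make each coordinate behave like a relay with hysteresis (Appendix~\ref{app:relay}). The constant of Theorem~\ref{thm:stable} must therefore grow at least exponentially in $E$. Theorem~\ref{thm:stable} and Proposition~\ref{prop:relay} together give the classification.

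\begin{corollary}[Exact threshold]\label{cor:iff}
Fix a bilinear game with generic $\bC$, any $\eta>0$ and $\epsilon\ge0$, $\beta_1<\sqrt{\beta_2}$, and $\rho\equiv1$. The distance of Adam's iterates to the saddle set stays bounded, for every start and every bounded error sequence, if and only if $\beta_1<\beta_2$.
\end{corollary}

\section{Algorithmic consequences}\label{sec:algo}

The first consequence concerns the timing of the signals. In the linear loop a lag removes damping and a look-ahead adds it. Under Adam both are errors of size $\cO(\eta)$, and the logarithm outweighs them. The proofs for this section are in Appendix~\ref{app:consequences}.

\begin{corollary}[Delay, alternation and optimism]\label{cor:variants}
Theorems~\ref{thm:stable} and~\ref{thm:unstable} hold for each of the following: Adam in which every coordinate reads an arbitrary convex combination of its gradients over a bounded window of past steps; Adam with alternating primal and dual updates; and optimistic Adam, $z_{t+1}=z_t-2\eta u_t+\eta u_{t-1}$.
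\end{corollary}

The residual oscillation in \eqref{eq:main} is removed by an ordinary step-decay schedule, with $\beta_1$ and $\beta_2$ left unchanged.

\begin{corollary}[Linear convergence under step decay]\label{cor:decay}
In the setting of Theorem~\ref{thm:stable}, let $\epsilon=0$, $\eta_t=\eta\,2^{-\lfloor(t-1)/T\rfloor}$ with $\eta\ge\|g_1\|$, and $\|e_t\|\le E\eta_t$. For every sufficiently large $T$ we have $\|g_t\|=\cO(\eta\,2^{-t/T})$.
\end{corollary}

Tolerance to errors also carries the result from the tangent problem to a Lagrangian that is not convex, such as that of a softmax policy.

\begin{corollary}[Nonconvex Lagrangians]\label{cor:local}
Let $F$ be of class $C^2$ near a zero $z^\star$, and not necessarily monotone. Suppose that its linearization at $z^\star$ is monotone, invertible and nondegenerate, and that $\beta_1<\beta_2$. Under Assumption~\ref{ass:signals} with $\nu$ small enough, there are $c,C>0$ such that, for all small $\eta$, every run with $\|z_1-z^\star\|\le c\sqrt\eta$ eventually stays within $C\eta$ of $z^\star$.
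\end{corollary}

Finally, \citet{baelde2026} proves that an external modulation common to both updates cannot destabilize the continuous flow. The counterpart here is that a normalization common to all coordinates cannot stabilize the loop.

\begin{proposition}[A coherent normalization never converges]\label{prop:coherent}
On a bilinear game with exact signals, let $z_{t+1}=z_t-\eta_tm_t$ with arbitrary scalars $\eta_t$. Then $\|g_t\|_2\ge\|g_1\|_2$ for all $t$.
\end{proposition}

The damping of Theorem~\ref{thm:stable} is thus produced by the difference between the normalizations of different coordinates. The resulting prescription is to keep the second moments coordinatewise and to average them over a longer horizon than the first moments.

\section{Conclusion}\label{sec:conclusion}

Adam gives the primal-dual loop a damping that needs no curvature and has the sign of $\beta_2-\beta_1$. Its effect per oscillation grows logarithmically with the amplitude, so it eventually exceeds that of any bounded error, delay or look-ahead.

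Several questions remain. Each level of our induction exponentiates the constants of the previous one, so the theorems give no usable radius in high dimension. We do not know whether nondegeneracy can be dropped. On the line $\beta_1=\beta_2$ we prove divergence under some bounded errors, and do not settle the case of exact signals. An active projection of the multiplier is not covered, nor is a modulated primal sensitivity in the presence of curvature.

\appendix

\section{Deferred proofs}

\subsection{Nondegeneracy}\label{app:generic}

\begin{proof}[Proof of Proposition~\ref{prop:generic}(i)]
Write $F(z)=M(z-z^\star)$ with $M+M^\top\succeq0$. For a set $B$ with complement $S$ and an index $j\in B$, call $(B,j)$ \emph{admissible} if some $z$ has $(Mz)_S=0$ and $(Mz)_j\neq0$. For such a pair let
\[
\mathcal V=\{v:\ (M+M^\top)v=0,\ (Mv)_{S\cup\{j\}}=0\}.
\]
We claim that $\{v_B:v\in\mathcal V\}$ is a proper subspace of $\R^B$. Otherwise choose $v,v'\in\mathcal V$ with $v_B=z_B$ and $v'_B$ the $j$-th basis vector. Then $w=z-v$ vanishes on $B$, the vector $Mw$ vanishes on $S$, and $(Mw)_j\neq0$. But
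\[
(Mw)_j=\ip{v'}{Mw}=-\ip{Mv'}{w}=0,
\]
since $Mv'$ vanishes on $S$. This proves the claim. So for $\bD$ outside finitely many hyperplanes, no $v\in\mathcal V$ has $v_B=(\bD\sigma)_B$, for any admissible pair and any sign vector $\sigma$ with support $B$.

Fix such a $\bD$ and a lossless slide $(\sigma,u,p)$ of $F_{\bD}$. With $v=\bD u$ we have $p=-\bD Mv$ and $v^\top Mv=0$. Hence $v$ lies in the affine space
\[
\mathcal A_\sigma=\{v:\ v_B=(\bD\sigma)_B,\ (Mv)_S=0,\ (M+M^\top)v=0\}.
\]
By Definition~\ref{def:slide}, the range of $M$ contains vectors whose entries on $S$ are negligible against each entry on $B$. The restriction map from that range to $\R^S$ has a linear right inverse on its image. Subtracting the corresponding correction gives a vector of the range that vanishes on $S$ and nowhere on $B$. Thus $(B,j)$ is admissible for every $j\in B$, and $v\mapsto(Mv)_j$ has no zero on $\mathcal A_\sigma$. An affine function with no zero on an affine space is constant there. So $p_j$ is nonzero and determined by $\sigma$.
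\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}(ii)]
Suppose that $x$ equals a sign vector $s$ off a set $I$ of size $d-k$, and that $\bC x$ vanishes on a set $J$ of size $d-k+1$. Then the square matrix $[\,\bC_{J,I}\ \ \bC_{J,I^c}s\,]$ is singular. Its determinant is a nonzero polynomial in $\bC$, and there are finitely many choices of $I,J,s$. The same holds for $\bC^\top$, so almost every $\bC$ is generic. A step-size ratio $r$ replaces $\bC$ by $r\bC$ and preserves all the hypotheses.

Write $F(z)=M_0z+\nabla\phi(z)$, with $\phi=f_1+f_2$ and the skew matrix $M_0(x,y)=(\bC^\top y,-\bC x)$. In a lossless slide, the difference quotients of $F$ are $p^k=-M_0u^k+r^k$, where $r^k$ are those of $\nabla\phi$. The gradient of a convex $L'$-smooth function is $1/L'$-cocoercive, so
\[
\|r^k\|_2^2\le-L'\ip{r^k}{u^k}=-L'\ip{p^k}{u^k}\to0.
\]
Hence $p=-M_0u$, and $u$ lies in $\mathcal A_\sigma=\{u:u_B=\sigma_B,\ (M_0u)_S=0\}$. Let $I$ and $J$ be the primal and dual parts of $S$, and let $Z(\cdot)$ count zero entries.

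Suppose that $B$ meets both blocks. For every $(x,y)\in\mathcal A_\sigma$, genericity gives
\[
|J|\le Z(\bC x)\le|I|\le Z(\bC^\top y)\le|J|.
\]
These are equalities, so $M_0(x,y)$ has no zero entry on $B$. As in (i), each such entry is then constant on $\mathcal A_\sigma$.

Suppose instead that $B$ lies in the dual block, the other case being symmetric. With $u=(x,y)$ we have $\bC^\top y=0$, so $d\le|J|<K$, and $\bC$ is not square. Moreover $Z(\bC x)\ge d$, whereas a nonzero $x$, once rescaled, has $Z(\bC x)\le d-1$. So $x=0$ and $p=0$. This is impossible in the third case, where $\|p\|\ge\mu\|u\|>0$. If $F(z)=M(z-z^\star)$, then $Mu=0$, and monotonicity gives $M^\top u=0$. Thus $\ip u{F(z^k)}=0$, although $\ip u{F(z^k)}=(1+o(1))\sum_{i\in B}|F_i(z^k)|>0$. So no such slide exists.
\end{proof}

\subsection{The displacement of a large coordinate}\label{app:displacement}

\begin{proof}[Proof of Lemma~\ref{lem:displacement}]
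Constants in $\cO$ depend only on $\beta_1,\beta_2,H$, and those in $\cO_\rho$ may also depend on $\rho$. By \eqref{eq:history}, $|g_{t+1}-g_t|\le|g_{t+1}-y_t|+|y_t-g_t|=\cO(1)$. So the sign is constant when $\Theta_0$ is large.

Put $x_t=|g_t|$, and for fixed $t$ put $q_j=\rho_{t-j}/\rho_t$ and $d_j=x_t-\sigma y_{t-j}$. For $k=1,2$ let
\[
A_k=\sum_jw^{(k)}_{t,j}q_j^k,\qquad B_k=\sum_jw^{(k)}_{t,j}q_j^kd_j,\qquad Y_{k,t}=\sum_jw^{(k)}_{t,j}y_{t-j}.
\]
Take $e^{2\nu_1}\le\beta^{-1/4}$. Since $w^{(k)}_{t,j}\le\beta^j$ and $|q_j^k-1|\le2\nu je^{2\nu j}$, we get
\[
A_k=1+\cO(\nu),\qquad B_k=x_t-\sigma Y_{k,t}+\cO(\nu)=\cO(1),\qquad \sum_jw^{(2)}_{t,j}q_j^2d_j^2=\cO(1).
\]
Decrease $\nu_1$ so that $A_k\in[\frac12,2]$. Now $\sigma m_t/\rho_t=A_1x_t-B_1$ and $v_t/\rho_t^2=A_2x_t^2-2B_2x_t+\cO(1)$. Expanding the quotient for $x_t\ge\Theta_0$ gives
\begin{equation}\label{eq:pointwise}
\sigma u_t=\kappa_t+\frac{\sigma(Y_{1,t}-Y_{2,t})-\epsilon_t+\cO(\nu)}{x_t}+\cO(x_t^{-2}),\qquad
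\kappa_t=\frac{A_1}{\sqrt{A_2}},\quad \epsilon_t=\frac{\epsilon A_1}{\rho_tA_2}.
\end{equation}
For $\rho\equiv1$ this contains the last assertion of the lemma.

With $Y_{k,0}=y_1$, the averages satisfy exactly
\[
Y_{k,t}-y_t=-\Big(\sum_{l=1}^{t-1}\beta_k^l\Big)(Y_{k,t}-Y_{k,t-1}).
\]
The coefficient is $\tau_k+\cO(\beta^t)$. Both $Y_{k,t}$ and $Y_{k,t-1}$ equal $g_t+\cO(1)$, by \eqref{eq:history}. Hence $G_t=\sigma(\tau_2Y_{2,t-1}-\tau_1Y_{1,t-1})-\tau x_t$ is $\cO(1)$, and
\[
\sigma(Y_{1,t}-Y_{2,t})=\tau(x_{t+1}-x_t)+G_{t+1}-G_t+\cO(\beta^t).
\]

The sequences $\kappa_t$ and $\epsilon_t$ do not depend on $y$. They differ by $\cO_\rho(\beta^t)$ from periodic sequences, obtained by extending the averages to the infinite past. Let $\kappa$ and $\bar\epsilon$ be the means of these periodic sequences. They satisfy the stated bounds, and the partial sums of $\kappa_t-\kappa$ and $\epsilon_t-\bar\epsilon$ are $\cO_\rho(1)$.

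Sum \eqref{eq:pointwise} over $t_0\le t<t_1$. We have $\sum(x_{t+1}-x_t)/x_t=\Lambda+\cO(\sum x_t^{-2})$. Since $1/x_{t+1}-1/x_t=\cO(x_t^{-2})$, summation by parts bounds both $\sum(G_{t+1}-G_t)/x_t$ and $\sum(\epsilon_t-\bar\epsilon)/x_t$ by $\cO_\rho(1+\sum x_t^{-2})$. This gives \eqref{eq:displacement}.
\end{proof}

\subsection{The energy balance across a gap}\label{app:gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
\emph{Constants.} Let $\gamma>0$ be the least value of $|p_i(\sigma)|$ over all lossless slides and all $i$ in the support of $\sigma$, with $\gamma=1$ if there is no slide. Fix $\xi\in(0,1]$, small in terms of $\gamma,\tau,\ell,C_0$ as required after \eqref{eq:cancel}. There is $\delta\in(0,1]$ with the following property.
\begin{itemize}
\item[(Q)] Let $p=(F(z-Tu)-F(z))/T$ with $T>0$, $\|u\|\le U$ and $\ip up\ge-\delta$. Let $\sigma$ have support $B\ne\emptyset$, and suppose that for $i\in B$ and $j\notin B$,
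\[
|u_i-\sigma_i|\le\delta,\qquad |p_j|\le\delta,\qquad \sign F_i(z)=\sigma_i,\qquad |F_j(z)|\le\delta|F_i(z)|.
\]
Then $\sigma$ carries a lossless slide, and $\|p-p(\sigma)\|\le\xi$.
\end{itemize}
Indeed, counterexamples with $\delta\to0$ would have a subsequence on which $\sigma$ is fixed and $(u,p)$ converges. The limit is a lossless slide, so $p\to p(\sigma)$, a contradiction. Property (Q) is unchanged by the rescaling that sets $\eta=1$, so $\delta$ does not depend on $\eta$.

Choose $\nu_0\le\nu_1$ with $C_0\nu_0\le\min\{\xi/2,\delta/4\}$. Let $P$ be the largest of the constants given by Lemma~\ref{lem:displacement} for the $n$ coordinates. Given $\Theta'$, we will choose a block length $N$ and then a large $\Theta''$. In particular $\Theta''\ge\max\{\Theta_0,\,2P/\xi,\,\Theta'/\delta\}$, so that on $B$ the signs $\sigma_i$ are constant and the right side of \eqref{eq:displacement} is at most $P+\xi\Sigma_i$. Put $\sigma_S=0$. Below, constants in $\cO(\xi)$ depend only on $\tau,\ell,C_0$. No implied constant depends on $\Theta'$, $N$ or $\Theta''$.

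\emph{The identity.} For a subinterval $I=[s,s+T]$ of $[t_0,t_1]$ with $T\ge1$, put
\[
\bar u=\frac1T\sum_{t=s}^{s+T-1}u_t,\qquad p=\frac{g_{s+T}-g_s}T,\qquad R_I=1+\|g_{s,S}\|+\|g_{s+T,S}\|\le3\Theta'.
\]
Let $\Delta V$, $\Lambda_i$ and $\Sigma_i$ refer to $I$. We have $\|p\|\le\ell$ and $\ip{\bar u}p\le0$, with equality for a bilinear game. For $i\in B$ we have $\Sigma_i\le T/\Theta''$ and $|\Lambda_i|\le\ell T/\Theta''$. Multiply \eqref{eq:displacement} by $\sigma_ip_i$, which is the mean slope of $|g_{t,i}|$ on $I$, and sum over $B$. The coordinates in $S$ contribute $\cO(R_I)$ both to $\Delta V$ and to $T\ip{\bar u}p$. Therefore
\begin{equation}\label{eq:identity}
\Delta V=T\ip{\bar u}p-\sum_{i\in B}\Big[\sigma_ip_i\,(\tau\Lambda_i-\bar\epsilon_i\Sigma_i)+\bar\epsilon_i\Lambda_i+\cO(\xi)\Sigma_i\Big]+\cO(R_I).
\end{equation}
Put $c_*=\min\{1,|\tau|\gamma^2/2\}$. We show, for three kinds of subinterval and a single constant $C_*$, that
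\begin{equation}\label{eq:target}
\varsigma\Delta V\le C_*R_I-c_*\sum_{i\in B}\Sigma_i .
\end{equation}

\emph{Short and lossy intervals.} Call $I$ \emph{short} if $T\le2(P+R_I)/\delta$. Then $|\Delta V|$ and $\sum_i\Sigma_i$ are $\cO(T)=\cO(R_I)$, and \eqref{eq:target} holds. Call $I$ \emph{lossy} if $\ip{\bar u}p<-\delta$, which can happen only when $\varsigma=1$. Then, for large $\Theta''$, \eqref{eq:identity} gives \eqref{eq:target} with the additional term $-\delta T/2$ on the right.

If $I$ is neither short nor lossy, then $|p_j|\le R_I/T\le\delta$ on $S$. On $B$, \eqref{eq:displacement} gives
\[
|\bar u_i-\sigma_i|\le|\kappa_i-1|+P/T+\cO(1/\Theta'')\le\delta
\]
for large $\Theta''$. So (Q) applies, and with $\omega_i=\sigma_ip_i(\sigma)$,
\begin{equation}\label{eq:slope}
|\sigma_ip_i-\omega_i|\le\xi,\qquad \gamma\le|\omega_i|\le2\ell\qquad(i\in B).
\end{equation}

\emph{Stretches.} Take $N>2(P+3\Theta')/\delta$. Cut $[t_0,t_1]$ into blocks of length $N$, none of which is short, and a final remainder of length less than $N$. Remove the lossy blocks, and call the maximal intervals that remain \emph{stretches}. A stretch that is short or lossy satisfies \eqref{eq:target}.

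Consider any other stretch. Then \eqref{eq:slope} holds for the stretch and for each of its blocks. On a block, $|g_{t,i}|$ varies by a factor $1+\cO(N/\Theta'')$, so the block has $\Lambda_i=(\omega_i+\cO(\xi))\Sigma_i$ for large $\Theta''$. The remainder has $|\Lambda_i|+\Sigma_i\le1$. Adding, the stretch has $\Lambda_i=(\omega_i+\cO(\xi))\Sigma_i+\cO(1)$. Substitute this and \eqref{eq:slope} into \eqref{eq:identity}. The two terms in $\bar\epsilon_i$ cancel at leading order, and
\begin{equation}\label{eq:cancel}
\Delta V=T\ip{\bar u}p-\sum_{i\in B}\big(\tau\omega_i^2+\cO(\xi)\big)\Sigma_i+\cO(R_I).
\end{equation}
The number $\xi$ is fixed so that this $\cO(\xi)$ is at most $|\tau|\gamma^2/2$ in absolute value. Since $\varsigma\ip{\bar u}p\le0$, we obtain \eqref{eq:target}.

\emph{Summation.} Suppose there are $k$ lossy blocks. There are at most $k+1$ stretches, and each of their endpoints is $t_0$, $t_1$ or an endpoint of a lossy block. So the $R_I$ of the stretches and lossy blocks add up to at most $R_{[t_0,t_1]}+6k\Theta'$. The lossy blocks contribute the additional term $-k\delta N/2$. Taking also $N\ge12C_*\Theta'/\delta$ and adding gives \eqref{eq:gap}.
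\end{proof}

\subsection{The induction over scales}\label{app:induction}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
Let $x_1(t)\le\dots\le x_n(t)$ be the numbers $|g_{t,i}|$ in increasing order. Each changes by at most $\ell$ per step. Put $c_k=2^{1-k}c_*$. We prove by induction on $k$ that there are $\Theta_k\ge1$ and $C_k>0$ such that
\begin{equation}\label{eq:claim}
x_k\ge\Theta_k\ \text{on }[t_0,t_1]\quad\Longrightarrow\quad
\varsigma\big(V(g_{t_1})-V(g_{t_0})\big)\le C_k-c_k\sum_{t=t_0}^{t_1-1}\frac1{x_k(t)}.
\end{equation}
The case $k=n$ is the proposition. The case $k=1$ is Lemma~\ref{lem:gap} with $S=\emptyset$.

Assume \eqref{eq:claim} for some $k<n$, and put
\[
Q=C_*(1+2\Theta_k+2\ell),\qquad W=2(C_k+Q)/c_k.
\]
Since the harmonic series diverges, there is an integer $N_k$ with $\sum_{j=1}^{N_k-1}(\Theta_k+\ell+\ell j)^{-1}\ge W$. Put $\Theta'=\Theta_k+\ell+\ell N_k$, and let $\Theta_{k+1}$ be the corresponding $\Theta''$ of Lemma~\ref{lem:gap}.

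Let $x_{k+1}\ge\Theta_{k+1}$ on $[t_0,t_1]$. Call a time \emph{low} if $x_k(t)\le\Theta_k+\ell$. If there is no low time, \eqref{eq:claim} applies directly, and $1/x_k\ge1/x_{k+1}$ concludes. Otherwise the low times cut $[t_0,t_1]$ into \emph{pieces}, each with a low endpoint and no low interior time. Call a piece $[s,s']$ \emph{long} if $s'-s\ge N_k$.

On a long piece $x_k\ge\Theta_k$, including at the endpoints, which are adjacent to times that are not low. At distance $j$ from the low endpoint we have $x_k\le\Theta_k+\ell+\ell j$. So the weight $w=\sum_{t=s}^{s'-1}1/x_k(t)$ is at least $W$, and \eqref{eq:claim} gives
\begin{equation}\label{eq:long}
\varsigma\Delta V\le C_k-c_kw\le-Q-\frac{c_k}2\,w\le-Q-c_{k+1}\sum_{t=s}^{s'-1}\frac1{x_{k+1}(t)}.
\end{equation}

On every other piece $x_k\le\Theta'$. Merge consecutive such pieces into maximal \emph{runs}. On a run, the set $S$ of the $k$ smallest coordinates is constant, because $\Theta_{k+1}>\Theta'+\ell$. For a run $[s,s']$, Lemma~\ref{lem:gap} gives
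\begin{equation}\label{eq:run}
\varsigma\Delta V\le C_*\big(1+x_k(s)+x_k(s')\big)-c_*\sum_{t=s}^{s'-1}\frac1{x_{k+1}(t)}.
\end{equation}
The endpoints of runs are low, except possibly $t_0$ and $t_1$. So the first terms of \eqref{eq:run} total at most $Q$ per run, plus $2C_*\Theta'$. The number of runs exceeds the number of long pieces by at most one. Adding \eqref{eq:long} and \eqref{eq:run} proves \eqref{eq:claim} for $k+1$, with $C_{k+1}=C_k+Q+2C_*\Theta'$.
\end{proof}

\subsection{Stability and divergence}\label{app:theorems}

Since $\kappa_i\in[\frac34,\frac54]$ and $0\le\bar\epsilon_i\le C_0$, we have $\frac12\|g\|-\cO(1)\le V(g)\le2n\|g\|$.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Here $\varsigma=1$. On an interval where $\|g_t\|\ge\Theta$, \eqref{eq:balance} gives, for a constant $C'$,
\begin{equation}\label{eq:down}
\tfrac12\|g_{t_1}\|+c\sum_{t=t_0}^{t_1-1}\frac1{\|g_t\|}\le2n\|g_{t_0}\|+C'.
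\end{equation}
Let $s\le t$ with $\|g_t\|\ge\Theta$, and let $[t_0,t]$ be the longest subinterval of $[s,t]$ ending at $t$ on which $\|g\|\ge\Theta$. Either $t_0=s$ or $\|g_{t_0}\|\le\Theta+\ell$. So \eqref{eq:down} yields a constant $C''\ge\Theta$ with
\begin{equation}\label{eq:quasi}
\|g_t\|\le4n\|g_s\|+C''\qquad\text{for all }s\le t.
\end{equation}
Taking $s=1$ proves the first bound. If $\|g\|\ge\Theta$ on $[1,t]$, then \eqref{eq:down} and \eqref{eq:quasi} give
\[
c\,(t-1)\le(2n\|g_1\|+C')(4n\|g_1\|+C'').
\]
Hence $\|g_s\|<\Theta$ for some $s=\cO(1+\|g_1\|^2)$. Applying \eqref{eq:quasi} from that time proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Here $\varsigma=-1$. On an interval where $\|g_t\|\ge\Theta$,
\begin{equation}\label{eq:up}
2n\|g_{t_1}\|\ge\tfrac12\|g_{t_0}\|-C'+c\sum_{t=t_0}^{t_1-1}\frac1{\|g_t\|}.
\end{equation}
Suppose that $\frac12\|g_1\|-C'\ge2n(\Theta+\ell)$. If $\|g\|\ge\Theta$ on $[1,t]$, then \eqref{eq:up} gives $\|g_t\|\ge\Theta+\ell$, so $\|g_{t+1}\|\ge\Theta$. By induction \eqref{eq:up} holds on every interval. In particular $\|g_s\|\le(4n+2C')\|g_t\|$ for $s\le t$. Inserting this into \eqref{eq:up} on $[1,t]$ gives $2n(4n+2C')\|g_t\|^2\ge c\,(t-1)$. Together with $\|g_t\|\ge1$, this is the claim.
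\end{proof}

\subsection{Worst-case additive forcing}\label{app:relay}

\begin{proof}[Proof of Proposition~\ref{prop:relay}]
Here $g_{t+1}=g_t-Mu_t$ with $M$ skew. Implied constants do not depend on $E$, which is taken large. Choose $\sigma_1\in\{\pm1\}^n$ with $\sigma_{1,i}g_{1,i}\ge0$. For $t\ge2$, set $\sigma_{t,i}=-\sigma_{t-1,i}$ if $\sigma_{t-1,i}g_{t,i}<-E/2$, and $\sigma_{t,i}=\sigma_{t-1,i}$ otherwise. Let $e_t=E\sigma_t$. Then $\sigma_{t,i}\hat g_{t,i}\ge E/2$ at all times.

Let $t_0$ be $1$ or a time at which some sign switches, and let $t_1>t_0$ be no later than the next switch. Write $\sigma=\sigma_{t_0}$ and $x_{t,i}=\sigma_ig_{t,i}+E$. On $[t_0,t_1]$ we have $x_{t,i}\ge E/2-\ell\ge E/4$.

Let $u'_t$ be the output of Adam on the signal $y_t=g_t+E\sigma$, $t\ge1$. For $t_0\le t<t_1$, this signal differs from the true one by at most $2E$, and only at times before $t_0$, whose total weight is at most $\beta^{t-t_0}$. So the two values of $m_t$, and those of $\sqrt{v_t}$, differ by at most $2E\beta^{(t-t_0)/2}$. Since $\sqrt{v_{t,i}}\ge\sqrt{1-\beta_2}\,E/2$ and $\|u'_t\|\le U$, we get $\|u_t-u'_t\|=\cO(\beta^{(t-t_0)/2})$. Apply Lemma~\ref{lem:displacement} to $u'$, with $y$ in the role of $g$, $\nu=0$ and $H=\ell+\epsilon$. With $\Lambda_i$ and $\Sigma_i$ computed from $x_{t,i}$, it gives
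\begin{align}
\sum_{t=t_0}^{t_1-1}(\sigma_iu_{t,i}-1)&=\tau\Lambda_i-\epsilon\Sigma_i+\cO\Big(1+\sum_tx_{t,i}^{-2}\Big),\label{eq:relay1}\\
x_{t+1,i}-x_{t,i}&=\omega_i+\cO\Big(\beta^{(t-t_0)/2}+\max_j x_{t,j}^{-1}\Big),\qquad\omega_i=-\sigma_i(M\sigma)_i.\label{eq:relay2}
\end{align}
Genericity gives $\omega_i\neq0$ for all $i$, and $\sum_i\omega_i=0$ because $M$ is skew. By \eqref{eq:relay2}, after $\cO(1)$ steps each $x_{t,i}$ moves monotonically at speed at least $|\omega_i|/2$. Some $\omega_i$ is negative, so a next switch exists, and we now take $t_1$ to be that switch. It also follows that $\sum_tx_{t,i}^{-2}=\cO(1)$. Dividing \eqref{eq:relay2} by $x_{t,i}$ and summing, with the Cauchy--Schwarz inequality for the cross terms, gives $\Lambda_i=\omega_i\Sigma_i+\cO(1)$.

Let $\mathcal E=\sum_i(x_i-\epsilon\log x_i)$. By skewness, the change of $\sum_ix_{t,i}$ over $[t_0,t_1]$ is
\[
\sum_t\ip{M\sigma}{u_t-\sigma}=-\sum_i\omega_i\sum_t(\sigma_iu_{t,i}-1).
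\]
By \eqref{eq:relay1}, $\mathcal E$ therefore changes by $-\tau\sum_i\omega_i^2\Sigma_i+\cO(1)$. When the signs are updated at $t_1$, each switched $x_i$ increases by at least $E$, and by a factor at most $7$. So from one switch to the next, $\mathcal E$ increases by at least
\[
E-\cO(1)-\tau\sum_i\omega_i^2\Sigma_i.
\]
If $\tau\le0$, this is at least $E/2$. Since $\mathcal E\le n(\|g_t\|+E)$, the gradients are unbounded. If $\tau>0$, suppose that $\|g_t\|\le e^{cE}$ for all large $t$. Then $\Sigma_i=\cO(1+|\Lambda_i|)=\cO(1+cE)$. For small $c$ the increase is again at least $E/2$, so the gradients are unbounded, a contradiction.
\end{proof}

\subsection{The algorithmic consequences}\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
The bound \eqref{eq:bounded} holds for all signals. A convex combination of gradients at most $q$ steps old therefore differs from $g_{t,i}$ by at most $q\ell\eta$. Under alternation the dual gradient is evaluated at $(\theta_{t+1},\lambda_t)$, an error of at most $\ell\eta$. For optimistic Adam, with $u_0=0$, the sequence $\tilde z_t=z_t+\eta u_{t-1}$ satisfies $\tilde z_{t+1}=\tilde z_t-\eta u_t$, and its signal $F(z_t)$ is within $\ell\eta$ of $F(\tilde z_t)$. Each scheme thus satisfies Assumption~\ref{ass:signals} with a larger $E$. The conclusions pass from $\tilde z_t$ to $z_t$ after a change of constants. For Theorem~\ref{thm:unstable} this uses $\|F(\tilde z_t)\|\ge(\ell+1)\eta$, which its proof provides.
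\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
Rescale a stage so that its step size is $1$. The step size $j$ steps before any time of the stage is at most $2\cdot2^{j/T}$. If $2^{1/T}\le\beta^{-1/8}$, the second condition of \eqref{eq:history} still holds with $H=2(\ell+E)$. The proofs use earlier times only through that condition. So \eqref{eq:main} holds on each stage, with time counted from its start and one constant $C\ge1$. Take $T\ge C(1+4C^2)$. A stage that starts with $\|g\|\le2C\eta_t$ then keeps $\|g\|\le C(2C+1)\eta_t$ and ends with $\|g\|\le C\eta_t$. This is the starting condition of the next stage.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Let $M$ be the Jacobian at $z^\star$. There is $c_0>0$ such that, for small $\eta$, $\|F(z)-M(z-z^\star)\|\le\eta$ whenever $\|z-z^\star\|\le c_0\sqrt\eta$. Up to and including its first exit from this ball, the run is a run on the linearized field with $E+1$ in place of $E$. Since $M$ is invertible, Theorem~\ref{thm:stable} gives $\|z_t-z^\star\|=\cO(\|z_1-z^\star\|+\eta)$ over that time. For small $c$ and $\eta$ there is therefore no exit, and the second bound of \eqref{eq:main} applies.
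\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coherent}]
Let $\Phi(g,m)=\|g\|_2^2-\|g-m\|_2^2=2\ip gm-\|m\|_2^2$. Since $g_{t+1}-g_t=-\eta_tMm_t$ with $M$ skew, $\Phi(g_{t+1},m_t)=\Phi(g_t,m_t)$. Since $m_{t+1}$ lies on the segment from $m_t$ to $g_{t+1}$, $\Phi(g_{t+1},m_{t+1})\ge\Phi(g_{t+1},m_t)$. Hence $\|g_t\|_2^2\ge\Phi(g_t,m_t)\ge\Phi(g_1,g_1)=\|g_1\|_2^2$.
\end{proof}

\end{document}
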